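\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rlo}{\mathbb{R}_{\geq 0}}
\newcommand{\Zo}{\mathbb{Z}_{\geq 0}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\data}{\mathrm{d}}

\begin{document}

\title{A short proof of the stability conditions for event-triggered data-based control of linear time-varying systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the event-triggered data-based controller proposed by Iannelli and Postoyan for noise-free discrete-time linear time-varying systems with measured state. Their main theorem derives five stability properties from bounds, assumed along the solutions, on a product of one-step Lyapunov factors. When the gain comes from a feasible pair of linear matrix inequalities, the growth factor of a plant step can be taken affine in a measure of the mismatch between the plant and the design data. We give a short, self-contained proof of both facts, with the same constants and no additional hypothesis. The affine bound is obtained by evaluating each matrix inequality at one vector and applying the scalar Young inequality. The five stability properties are read from a single estimate of the state. No Schur complement, S-procedure or general hybrid Lyapunov theorem is used.
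\end{abstract}

\section{Introduction}\label{sect:introduction}

\IEEEPARstart{A}{feedback} gain computed from data is certified for the plants that explain those data well enough. A time-varying plant may leave this class, and the gain then has to be recomputed during operation. The analysis of such a loop has two parts. One must bound the growth of the current Lyapunov function when the plant has moved away from the design data, and one must combine these bounds across the updates of the controller. The purpose of this note is to carry out both parts by elementary means for the scheme of Iannelli and Postoyan \cite{IP}.

For time-invariant plants, stabilizing gains can be obtained from linear matrix inequalities (LMIs) built from measured trajectories \cite{DPT,informativity}. Robustness to perturbed data has been established with a matrix Young inequality \cite[Theorem 5]{DPT}, robust control methods \cite{Berberich}, the matrix S-lemma \cite{Slemma,QMI} and Petersen's lemma \cite{Petersen}; see \cite{Peregudin} for recent quantitative margins. On-line designs are available for switched systems \cite{Rotulo,Eising} and for linear time-varying (LTV) systems with known bounds on the variations \cite{Liu,Xie}. The controller of \cite{IP} uses no such bound. It requests a new gain when a quadratic function fails to decrease at the prescribed rate.

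The main result of that work, \cite[Theorem 2]{IP}, gives sufficient conditions for stability, uniform stability, and global asymptotic, uniform global asymptotic and uniform global exponential stability. It is derived from a Lyapunov theorem for general hybrid systems, through \cite[Lemmas 1 and 5, Theorem 1, Propositions 4 and 5]{IP}. Its conditions are tied to the data by the growth factor $a_1+a_2\varepsilon$, where $\varepsilon$ measures the mismatch between the plant and the data \cite[Proposition 2, Lemma 6]{IP}. This factor is the technical part of the analysis. Its derivation occupies the appendix of \cite{IP}, and its use along solutions draws on a description of the uncertainty set based on \cite{QMI}.

We prove the theorem together with the growth factor, without invoking any of these results. After recalling the model (Section \ref{sect:model}), we give the main simplification, which is a scalar proof of the growth factor (Section \ref{sect:design}). Instead of bounding the closed-loop matrix, we follow one state through one step. The new value $v$ of the Lyapunov function is a sum of two numbers, and one evaluation of each LMI bounds their squares. For a normalized state, this gives $v^2\leq(a_1+a_2\varepsilon)v$, and it remains to divide by $v$. We then prove the theorem directly from the jump rules (Section \ref{sect:stability}). The proof applies to any subset of the solutions, which is what makes the uniform statements usable; see Remark \ref{rem:subset}.

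The model, the controller and the statements are due to \cite{IP}. The form of the LMIs, the representation of the closed loop by data, and the idea of separating data from mismatch by Young's inequality come from De Persis and Tesi \cite[Theorems 2 and 5]{DPT}. Multiplying one-step bounds is the classical multiple Lyapunov function argument \cite{Liberzon}, which is also used in \cite{IP,Liu}. For that step we claim only a more direct route.

\section{Notation}\label{sect:notation}

The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. The symbols $\preceq$ and $\prec$ refer to the semidefinite order on symmetric matrices, whose extreme eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$. A star marks a block determined by symmetry, and $(x,y)$ is the column vector obtained by stacking $x$ and $y$. We set $V(x,S):=x^\top Sx$. The class $\mathcal{L}$ consists of the continuous non-increasing maps $\Rlo\to\Rlo$ that vanish at infinity. As in \cite[Section 3.5]{GST}, a map $\gamma:\Rlo\times\Rlo\to\Rlo$ is of class $\mathcal{KL}$ if $\gamma(s,t)$ is non-decreasing in $s$, non-increasing in $t$, and tends to zero both as $s\to0$ for fixed $t$ and as $t\to\infty$ for fixed $s$.

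\section{Hybrid model and objectives}\label{sect:model}

This section recalls the closed loop of \cite{IP} and the stability notions under study.

\subsection{Plant and controller variables}

The plant is
\begin{equation}\label{eq:plant}
x(k+1)=A(k)x(k)+B(k)u(k),
\end{equation}
where $x(k)\in\R^{n_x}$, $u(k)\in\R^{n_u}$, and $A$, $B$ are unknown matrix sequences. Given an integer $T\geq1$, the controller stores the following variables.
\begin{itemize}
\item A \emph{window} $\data=(\widehat X,X,U)$, where $\widehat X,X\in\R^{n_x\times T}$ and $U\in\R^{n_u\times T}$ hold past states, their successors and past inputs. Its initial value is arbitrary.
\item A \emph{design} $\chi=(K,S,F,a_1,a_2)$. Here $K\in\R^{n_u\times n_x}$ is the gain in $u=Kx$, the matrix $S$ belongs to a given set $\mathcal{S}_S$ of positive definite $n_x\times n_x$ matrices, $F\succ0$ has the same size, $a_1\in[0,1]$ and $a_2\geq0$.
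\item The previous state $\hat x\in\R^{n_x}$ and a toggle $\tau\in\{0,1\}$.
\end{itemize}
With the plant clock $\kappa\in\Zo$, the full state is $q=(x,q_2)$, where $q_2=(\kappa,\data,\chi,\hat x,\tau)$. We write $\mathcal{S}_2$ for the set of all values of $q_2$.

\subsection{Hybrid model}

Fix a map $\sigma:[0,1]\to[0,1]$ and an \emph{update map} $L$, which assigns a possibly empty set of designs to each window. Let
\begin{align*}
\mathcal{C}_1&:=\{q: V(x,S)\leq\sigma(a_1)V(\hat x,S)\},\\
\mathcal{C}&:=\mathcal{C}_1\cup\{q:\tau=0\}\cup\{q:L(\data)=\emptyset\},\\
\mathcal{D}&:=\{q: V(x,S)\geq\sigma(a_1)V(\hat x,S),\ \tau=1,\ L(\data)\neq\emptyset\}.
\end{align*}
The closed loop $\mathcal{H}$ has two kinds of jumps $q\mapsto q^+$. A \emph{physical jump} is allowed when $q\in\mathcal{C}$. It sets
\begin{equation}\label{eq:physical}
\begin{gathered}
x^+=(A(\kappa)+B(\kappa)K)x,\qquad \hat x^+=x,\\
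\chi^+=\chi,\qquad\kappa^+=\kappa+1,\qquad\tau^+=1,
\end{gathered}
\end{equation}
removes the first columns of $\widehat X$, $X$, $U$, and appends to them $x$, $x^+$, $Kx$, respectively. An \emph{episodic jump} is allowed when $q\in\mathcal{D}$. It sets
\begin{equation}\label{eq:episodic}
\chi^+\in L(\data),\qquad \tau^+=0,
\end{equation}
and changes nothing else.

A \emph{solution} is a finite or infinite sequence of states linked by allowed jumps, and it is \emph{complete} if it is infinite. The state reached after $k$ physical and $j$ episodic jumps is denoted $q(k,j)$, and $\dom q$ is the set of pairs $(k,j)$ that occur. This is the solution concept of \cite[Section 4]{ST} adopted in \cite{IP}, with the time domain listed by increasing $k+j$.

\subsection{Stability definitions}

The set of interest is $\mathcal{A}:=\{q:x=0\}$.

\begin{definition}\label{def:stability}
Let $\Sigma$ be a set of solutions to $\mathcal{H}$. Relative to $\Sigma$, the set $\mathcal{A}$ is:
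\begin{itemize}
\item \emph{stable} if, given $\rho>0$ and $\xi\in\mathcal{S}_2$, there is $\delta>0$ such that $|x(k,j)|\leq\rho$ on $\dom q$ whenever $q\in\Sigma$, $|x(0,0)|\leq\delta$ and $q_2(0,0)=\xi$;
\item \emph{uniformly stable} if, moreover, $\delta$ can be chosen independently of $\xi$;
\item \emph{globally asymptotically stable (GAS)} if it is stable and $x(k,j)\to0$ as $k+j\to\infty$ for each complete $q\in\Sigma$;
\item \emph{uniformly globally asymptotically stable (UGAS)} if some $\gamma\in\mathcal{KL}$ satisfies $|x(k,j)|\leq\gamma(|x(0,0)|,k+j)$ for all $q\in\Sigma$ and $(k,j)\in\dom q$;
\item \emph{uniformly globally exponentially stable (UGES)} if one can take $\gamma(s,t)=c_1e^{-c_2t}s$ with $c_1\geq1$ and $c_2>0$.\hfill$\Box$
\end{itemize}
\end{definition}

The notions of \cite[Definition 3]{IP} correspond to the case where $\Sigma$ contains all solutions.

\section{Controller design}\label{sect:design}

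\subsection{Lyapunov property}

Given a window $\data$, the \emph{mismatch} of a pair $M_A\in\R^{n_x\times n_x}$, $M_B\in\R^{n_x\times n_u}$ is
\begin{equation}\label{eq:D}
D:=M_A\widehat X+M_BU-X.
\end{equation}
The aim of the design is the following property of $(\data,\chi)$.

\begin{property}\label{property}
For every $\varepsilon\geq0$ and every pair $(M_A,M_B)$ whose mismatch satisfies
\begin{equation}\label{eq:mismatch}
DD^\top\preceq F+\varepsilon S^{-1},
\end{equation}
we have, for all $x\in\R^{n_x}$,
\begin{equation}\label{eq:growth}
V((M_A+M_BK)x,S)\leq(a_1+a_2\varepsilon)V(x,S).
\end{equation}
\hfill$\Box$
\end{property}

Suppose that the window was recorded on (\ref{eq:plant}), as happens after $T$ physical jumps. The column of $D$ recorded at time $t$ is then
\[
(M_A-A(t))x(t)+(M_B-B(t))u(t).
\]
These are the columns of the matrix $\widetilde D$ in \cite[Section V]{IP}. For such windows, (\ref{eq:mismatch}) therefore describes the set denoted there by $\mathcal{E}(\data,F+\varepsilon S^{-1})$, and Property \ref{property} is the requirement in \cite[Property 1]{IP}.

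\subsection{Design by linear matrix inequalities}

The next result contains \cite[Proposition 2]{IP}, where the LMIs are strict and the window is assumed to be consistent with the plant.

\begin{proposition}\label{prop:design}
Let $\data$ be any window. Suppose that $\varsigma>0$, $Y\in\R^{T\times n_x}$ and $H\succ0$ are such that $P:=\widehat XY$ is symmetric and
\begin{equation}\label{eq:LMI}
\begin{bmatrix}P-\varsigma XX^\top-H&XY\\ \star&P\end{bmatrix}\succeq0,
\qquad
\begin{bmatrix}I_T&Y\\ \star&P\end{bmatrix}\succeq0.
\end{equation}
Let $a_2:=1+\varsigma^{-1}$, take any $F$ with $0\prec a_2F\prec H$, and set
\begin{equation}\label{eq:design}
\begin{gathered}
S:=P^{-1},\qquad K:=UYS,\qquad a_1:=1-a,\\
a:=\max\{a'\geq0: a'P\preceq H-a_2F\}.
\end{gathered}
\end{equation}
Then $S\succ0$, $a_1\in(0,1)$, and Property \ref{property} holds.\hfill$\Box$
\end{proposition}

\noindent\textbf{Proof:} The upper left block of the first LMI gives $P\succeq H\succ H-a_2F\succ0$. Hence $S\succ0$ and $a\in(0,1)$.

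Assume (\ref{eq:mismatch}). By homogeneity, it suffices to prove (\ref{eq:growth}) when $V(x,S)=1$. Put
\[
y:=(M_A+M_BK)x,\qquad w:=Sy,\qquad g:=YSx,
\]
and $v:=V(y,S)=w^\top y=w^\top Pw$. Since $\widehat Xg=x$ and $Ug=Kx$, we have $y=Xg+Dg$ by (\ref{eq:D}). Thus
\[
v=p+b,\qquad\text{where } p:=w^\top Xg,\quad b:=w^\top Dg.
\]
Evaluate the two quadratic forms in (\ref{eq:LMI}) at $(w,-pSx)$ and at $(g,-Sx)$, respectively. As $(Sx)^\top P(Sx)=1$, we get
\begin{align*}
v-\varsigma|X^\top w|^2-w^\top Hw-2p^2+p^2&\geq0,\\
|g|^2-2|g|^2+1&\geq0.
\end{align*}
The second line says that $|g|\leq1$, so $|p|\leq|X^\top w|$ and $|b|\leq|D^\top w|$. The first line and (\ref{eq:mismatch}) now give
\[
(1+\varsigma)p^2\leq v-w^\top Hw,\qquad b^2\leq w^\top Fw+\varepsilon v.
\]
Using $2pb\leq\varsigma p^2+\varsigma^{-1}b^2$ and then $H-a_2F\succeq aP$, we obtain
\begin{align*}
v^2&\leq(1+\varsigma)p^2+a_2b^2\\
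&\leq v-w^\top(H-a_2F)w+a_2\varepsilon v\ \leq\ (a_1+a_2\varepsilon)v.
\end{align*}
If $v>0$, division by $v$ gives (\ref{eq:growth}). If $v=0$, there is nothing to prove.\hfill$\blacksquare$

\medskip
The vector $g$ expresses the current state and input as a combination of the stored samples. The second LMI keeps this combination in the unit ball, and the first bounds the successor $Xg$ predicted by the data. We call $L$ an \emph{LMI update} if each element of $L(\data)$ is obtained from $\data$ as in Proposition \ref{prop:design}. Only tuples with $S\in\mathcal{S}_S$ are retained, as the model requires.

\begin{rem}\label{rem:comparison}
Write $M=M_A+M_BK$. The arguments in \cite[Theorem 5]{DPT}, \cite[Appendix]{IP} and, for a different LMI, \cite[Proposition III.1]{Liu} bound the matrix $MPM^\top$, whereas (\ref{eq:growth}) concerns $M^\top SM$. In \cite{IP}, the conversion uses a Schur complement, the inverse of a perturbation of $P$, and a lower bound on that inverse through an auxiliary rational function of $\varepsilon$. The Schur complement equivalence used in \cite{Liu} would shorten this conversion, but the matrix bound would still have to be derived from (\ref{eq:LMI}). The choice $w=Sy$ removes both steps, because $w^\top y$ and $w^\top Pw$ are then the same number, namely the one to be estimated.\hfill$\Box$
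\end{rem}

\begin{ex}
Equality can occur in (\ref{eq:growth}). Take $n_x=n_u=T=1$, $\widehat X=Y=\varsigma=1$, $U=0$, $X=H=\frac12$ and $F=\frac18$. Then (\ref{eq:LMI}) holds, with $S=1$, $K=0$, $a_1=\frac34$ and $a_2=2$. For $M_A=1$ we have $D=\frac12$, so (\ref{eq:mismatch}) holds with $\varepsilon=\frac18$, and both sides of (\ref{eq:growth}) equal $x^2$.\hfill$\Box$
\end{ex}

\section{Stability guarantees}\label{sect:stability}

We first define the product in which the stability conditions are expressed. We then prove the main theorem and insert the data-based factor of Section \ref{sect:design}.

\subsection{One-step factors}\label{subsect:factors}

Attach a factor $r\geq0$ to each jump $q\mapsto q^+$ of a solution as follows.
\begin{enumerate}
\item[(a)] For a physical jump with $q^+\in\mathcal{C}_1$, take $r=\sigma(a_1)$.
\item[(b)] For any other physical jump, take any $r=\theta$ such that
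\[
(A(\kappa)+B(\kappa)K)^\top S(A(\kappa)+B(\kappa)K)\preceq\theta S.
\]
\item[(c)] For an episodic jump, take any $r=\nu_d$ such that $S^+\preceq\nu_dS$.
\end{enumerate}
Such numbers exist because $S\succ0$. Let $\pi(q,k,j)$ be the product of the first $k+j$ factors of the solution $q$, with $\pi(q,0,0)=1$, and let
\begin{equation}\label{eq:Gamma}
\Gamma(q,k,j):=\pi(q,k,j)\,\frac{\lambda_{\max}(S(0,0))}{\lambda_{\min}(S(k,j))}.
\end{equation}
In \cite[Propositions 4 and 5]{IP}, $\theta$ and $\nu_d$ are functions of $q_2$, and $\nu_d$ has to serve all elements of $L(\data)$. Every such choice is allowed by (b) and (c). Grouping the factors by episode, with one factor $\nu_d$ per episodic jump, then gives the product $\pi$ of \cite[Lemma 5]{IP}.

\subsection{General stability conditions}

Taking for $\Sigma$ the set of all solutions in the next statement yields \cite[Theorem 2]{IP}.

\begin{thm}\label{thm:main}
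Consider $\mathcal{H}$ with any $T\geq1$ and any update map $L$. Let $\Sigma$ be a set of solutions, with factors chosen as in (a)--(c). The bounds below are required for all $q\in\Sigma$ and $(k,j)\in\dom q$, and the conclusions are relative to $\Sigma$.
\begin{enumerate}
\item[(i)] Suppose that $\Gamma(q,k,j)\leq\mu(|x(0,0)|,q_2(0,0))$ for some $\mu:\Rlo\times\mathcal{S}_2\to\Rlo$ that is non-decreasing in its first argument. Then $\mathcal{A}$ is stable. Moreover:
\begin{enumerate}
\item[(i-a)] $\mathcal{A}$ is uniformly stable if $\mu$ does not depend on its second argument;
\item[(i-b)] $\mathcal{A}$ is GAS if $\pi(q,k,j)/\lambda_{\min}(S(k,j))\to0$ as $k+j\to\infty$ for each complete $q\in\Sigma$.
\end{enumerate}
\item[(ii)] If $\Gamma(q,k,j)\leq\beta(k+j)$ for some $\beta\in\mathcal{L}$, then $\mathcal{A}$ is UGAS.
\item[(iii)] If $\Gamma(q,k,j)\leq c_1e^{-c_2(k+j)}$ for some $c_1\geq1$ and $c_2>0$, then $\mathcal{A}$ is UGES.\hfill$\Box$
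\end{enumerate}
\end{thm}

\noindent\textbf{Proof:} Every jump satisfies $V(x^+,S^+)\leq rV(x,S)$. In case (a), this is the condition $q^+\in\mathcal{C}_1$ itself, since $\hat x^+=x$ and $\chi^+=\chi$. In cases (b) and (c), it is the defining matrix inequality evaluated at $x$. Chaining the first $k+j$ of these inequalities gives
\[
V(x(k,j),S(k,j))\leq\pi(q,k,j)\,V(x(0,0),S(0,0)).
\]
Since $\lambda_{\min}(S)|x|^2\leq V(x,S)\leq\lambda_{\max}(S)|x|^2$, it follows that
\begin{equation}\label{eq:estimate}
|x(k,j)|\leq\sqrt{\Gamma(q,k,j)}\;|x(0,0)|.
\end{equation}

For (i), given $\rho>0$ and $\xi\in\mathcal{S}_2$, let
\[
\delta:=\min\big\{1,\ \rho/\sqrt{1+\mu(1,\xi)}\big\}.
\]
If $|x(0,0)|\leq\delta$ and $q_2(0,0)=\xi$, then $\Gamma\leq\mu(1,\xi)$, and (\ref{eq:estimate}) gives $|x(k,j)|\leq\rho$. In (i-a), this $\delta$ does not depend on $\xi$. In (i-b), $\Gamma(q,k,j)\to0$ for each complete $q\in\Sigma$, so $x(k,j)\to0$. For (ii) and (iii), (\ref{eq:estimate}) gives the bound of Definition \ref{def:stability} with $\gamma(s,t)=\sqrt{\beta(t)}\,s$ and $\gamma(s,t)=\sqrt{c_1}\,e^{-c_2t/2}s$, respectively.\hfill$\blacksquare$

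\medskip
The continuity of $\mu$ and the boundedness of $\mathcal{S}_S$, which are assumed in \cite{IP}, are not used.

\begin{rem}\label{rem:subset}
If $B(\kappa)\neq0$ for some $\kappa$, then $\mathcal{A}$ is not uniformly stable relative to the set of all solutions. Indeed, start at that $\kappa$ with $\tau=0$, so that a physical jump is allowed. However small $x\neq0$ is, some initial gain $K$ gives $|(A(\kappa)+B(\kappa)K)x|>1$. For such plants, items (i-a), (ii) and (iii) can only be applied to a restricted set $\Sigma$, for example the solutions with a prescribed initial design.\hfill$\Box$
\end{rem}

\subsection{Data-based factors}

It remains to express the factor $\theta$ in (b) through the design.

\begin{cor}\label{cor:data}
Consider a jump of type (b) that is preceded by at least one episodic jump, and let $\data^\circ=(\widehat X^\circ,X^\circ,U^\circ)$ be the window at the latest one. Suppose that $L$ is an LMI update or, more generally, that $\data^\circ$ and the design selected at that episodic jump have Property \ref{property}. Let
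\[
D:=A(\kappa)\widehat X^\circ+B(\kappa)U^\circ-X^\circ.
\]
Then Theorem \ref{thm:main} holds with $\theta=a_1+a_2\varepsilon$ at this jump, for any $\varepsilon\geq0$ that satisfies (\ref{eq:mismatch}). Every $\varepsilon\geq\|S^{1/2}D\|^2$ does so.\hfill$\Box$
\end{cor}

\noindent\textbf{Proof:} The design does not change at physical jumps. Hence $(\data^\circ,\chi)$ has Property \ref{property}, by Proposition \ref{prop:design} or by assumption. With $(M_A,M_B)=(A(\kappa),B(\kappa))$, inequality (\ref{eq:growth}) is the requirement in (b). The last claim follows from $S^{1/2}DD^\top S^{1/2}\preceq\|S^{1/2}D\|^2I$ and $F\succ0$.\hfill$\blacksquare$

\medskip
The corollary covers every update map allowed in \cite{IP}, from the first episode triggered at a physical time $k\geq T$. For LMI updates, it covers earlier episodes too. The mismatch is measured on the window used for the design, whereas \cite[Lemma 6]{IP} is written with the current window. As $\varepsilon$ can always be increased, one value serves both windows. The explicit choice of $\varepsilon$ makes a geometric description of the set defined by (\ref{eq:mismatch}) unnecessary.

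\section{Conclusions}\label{sect:conclusions}

The general stability conditions of \cite{IP}, including their data-based form, follow from two evaluations of quadratic forms, a scalar Young inequality and a product of one-step bounds. As in \cite{IP}, the conditions are sufficient and involve the closed-loop solutions. We do not claim that they hold for a given plant or that the LMIs remain feasible during operation, and we have not re-examined the two case studies to which \cite{IP} applies the theorem.

\end{document}
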